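# A Short Proof of the Mutual Information Bound for Active De-anonymization in Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the cost of identifying a social network user from noisy group membership data is revisited. The main theorem of Shirani, Garg and Erkip (2017) states that one of $m$ users can be identified with $\frac{\ln m}{I}+O(\ln^{2/3}m)$ expected queries, where $I$ is the mutual information between a scanned membership and the corresponding query response. The same authors later reduced the remainder to $O(\ln\ln m)$ with a threshold attack that restarts after each wrong guess. It is shown that removing the restarts leaves an attack with no parameters to tune, whose cost is bounded by one pathwise inequality and three expectations. Its expected cost is $\frac{\ln m}{I}+O(1)$, from above and from below, and it needs only $O(\ln m)$ groups. The upper bound for the original typical set attack is also proved, after a necessary correction to its block length.

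## I. Introduction

A visitor to a website usually expects to stay anonymous, but the groups she has joined on a social network may be enough to single her out. Wondracek, Holz, Kirda and Kruegel [1] turned this observation into a practical attack. The attacker first scans the public membership lists of the network. When the victim arrives, the attacker probes her browser history with two kinds of queries:

- **Group membership (GM):** does the victim belong to a given group?
- **User identity (UID):** is the victim a given user?

Shirani, Garg and Erkip [2] modeled this attack probabilistically. Their main result, [2, Theorem 3], is that about $(\ln m)/I$ queries suffice on average. It is based on the typical set strategy (TSS). The proof counts typical sequences, solves a recursion over repeated attempts, and balances three parameters.

The closest earlier work, and the simplest earlier proof that we know, is the information threshold strategy (ITS) of the same authors [3]. It tests a user once her likelihood ratio passes a threshold. If the test fails, it discards all evidence and begins a new round. The analysis needs a bound on the length of a round, a bound on its error probability, a decomposition over rounds, and a choice of two parameters. The resulting remainder is $O(\ln\ln m)$. Threshold attacks on other graph models, without UID queries and with a positive error probability, are studied in [4], [5].

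Our first contribution is a shorter proof of a stronger bound. A wrong guess need only cost one query, so there is no reason to make wrong guesses unlikely. It is enough that their expected *number* is bounded. We test each user when her likelihood ratio reaches $m$, and we never restart. A wrong user reaches this level with probability at most $1/m$, so all such false alarms together cost less than one query on average. Typical sets, rounds and parameter choices are no longer needed, and the remainder becomes $O(1)$.

The individual tools are classical. The threshold rule and its stopping time bound are those of [3], and were used for feedback codes by Polyanskiy, Poor and Verdú [6]. The two identities in our proof are the elementary, finite-horizon cases of those of Wald [7] and Ville [8], and each is proved below in one line. The square-root estimate is the Bhattacharyya bound, which underlies the cutoff rate in guessing problems [9]. A constant remainder is known for feedback codes with termination [6], [10], but there a guess is checked after every symbol at no charge. Our addition is the restart-free attack and the way its paid guesses are counted.

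Our second contribution concerns the TSS itself. With the parameters printed in [2], its cost is not logarithmic, so either the parameters or the strategy must change. We correct the block length and prove the stated $O(\ln^{2/3}m)$ remainder for the TSS as well.

Section II gives the model and the statement to be proved. Section III describes the strategies and their performance, and Section IV concludes. The proofs are in the Appendix.

## II. Problem Formulation

We use the model of [2]. Logarithms are natural, and implied constants depend only on the edge probability and the noise channels.

There are $m\ge2$ users and $n\ge1$ groups. In the true membership graph $g^0$, each user belongs to each group independently with probability $p$. The attacker knows a scanned graph $g^1$, obtained by passing each membership bit independently through a binary channel $P_{U|Z}$. The victim's index $J$ is uniform on $[1,m]$ and independent of both graphs. A GM query returns the victim's true membership bit through a binary channel $P_{Y|Z}$, with independent noise. A UID query is answered correctly.

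**Definition 1.** An attack strategy chooses each query as a function of $g^1$ and the earlier responses. Its cost $Q$ is the number of queries of both kinds, up to and including the UID query for $J$. To *test* a user is to send her UID query.

Let $Z$ be Bernoulli with parameter $p$, and let $(Z,U,Y)$ have law $P_ZP_{U|Z}P_{Y|Z}$. We assume that $I\triangleq I(U;Y)>0$, since otherwise there is no finite bound to prove. In particular, $P_U$ and $P_Y$ have full support.

Write $U_{j,t}$ for the bit of $g^1$ for user $j$ and group $t$. Our strategies query each group at most once, so all responses $Y_1,\dots,Y_n$ may be drawn in advance. We use only the following property of the model.

**(M)** Given $J$, the columns $(Y_t,U_{1,t},\dots,U_{m,t})$, $t\in[1,n]$, are independent. The pair $(U_{J,t},Y_t)$ has law $P_{U,Y}$. For $j\ne J$, the bit $U_{j,t}$ has law $P_U$ and is independent of that pair.

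**Definition 2.** Let
$$
\lambda(u,y)=\frac{P_{Y|U}(y|u)}{P_Y(y)},\qquad K=\max_{u,y}\lambda(u,y),\qquad 
\rho=\sum_y\Big(\sum_uP_U(u)\sqrt{P_{Y|U}(y|u)}\Big)^2 .
$$

If $U'$ has law $P_U$ and is independent of $(U,Y)$, then substituting the definitions gives
$$
\mathbb E\ln\lambda(U,Y)=I,\qquad \mathbb E\,\lambda(U',Y)=1,\qquad 
\mathbb E\sqrt{\frac{\lambda(U',Y)}{\lambda(U,Y)}}=\rho . \tag{1}
$$
By Jensen's inequality, the $y$th term of $\rho$ is at most $P_Y(y)$. Equality for every $y$ would make $U$ and $Y$ independent, so $\rho<1$.

Theorem 3 of [2] involves a block length $n'$, a tolerance $\epsilon>0$ with $n'\epsilon^2>1$, and a number of rounds $l$. It makes three assertions, the last two for a particular choice of these parameters:
$$
\mathbb E(Q)\le\Big(n'+me^{-n'(I-c\epsilon)}\Big)\frac{n'\epsilon^2}{n'\epsilon^2-1}+\frac{m}{(n'\epsilon^2)^l}+O(1), \tag{A}
$$
$$
\mathbb E(Q)\le\frac{\ln m}{I}+O(\ln^{2/3}m), \tag{B}
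$$
$$
\limsup_{m\to\infty}\frac{\big|\mathbb E(Q)-\frac{\ln m}{I}\big|}{\sqrt{\ln m}}<\infty. \tag{C}
$$

**Remark 1.** Three points about the printed statement should be noted.

- The exponent in (A) appears in [2] as $+n'(I\pm\epsilon)$, in bits. We use the minus sign that its derivation yields, which gives a stronger bound, and we write the slack as $c\epsilon$ with a constant $c\ge0$.
- The printed hypothesis is $n\ge n'$, but $l$ rounds use $l\cdot n'$ groups. Remark 4 shows that $n\ge n'$ alone is not enough for any strategy.
- Assertion (C) is presented as a consequence of (B). It does not follow from (B), and we prove it separately.

## III. Expected Number of Queries: Strategies and Bounds

We first give a strategy that satisfies all three assertions. We then return to the TSS. The first subsection does not depend on the second.

### A. Threshold-and-Verify Strategy (TVS)

The *score* of user $j$ after $t$ groups is
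$$
L_t(j)=\prod_{s=1}^t\lambda(U_{j,s},Y_s),\qquad L_0(j)=1 .
$$
The attacker performs the following steps, and stops as soon as a test succeeds.

1. For $t=1,\dots,n$: query group $t$, then test every untested user $j$ with $L_t(j)\ge m$.
2. If the groups run out, test the remaining users in decreasing order of $L_n(j)$, breaking ties by index.

**Theorem 1.** For all $m\ge2$ and $n\ge1$,
$$
\frac{\ln m-\sqrt{m\rho^n}}{I}+1\;\le\;\mathbb E(Q_{TVS})\;\le\;\frac{\ln m+\ln K}{I}+2+m\rho^n .
$$

*Proof.* See Appendix A.

**Corollary 1.** If $n\ge\frac{\ln m}{\ln(1/\rho)}$, then
$$
\mathbb E(Q_{TVS})=\frac{\ln m}{I}+O(1).
$$
In this case (B) and (C) hold, and (A) holds for all $n',\epsilon,l$ with $n'\epsilon^2>1$, even with $c=0$. For smaller $n$, (A) still holds with $c=0$ provided that $n\ge l\cdot n'$ and $1<n'\epsilon^2\le\rho^{-n'}$.

*Proof.* See Appendix B.

For the parameters of [2], the number $l\cdot n'$ has order $\ln^2m/\ln\ln m$. For large $m$, Corollary 1 therefore covers every network with enough groups to run that attack.

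**Remark 2.** If $J$ has an arbitrary known law $P_J$ with full support, give user $j$ the threshold $1/P_J(j)$. The same proof, averaged over $J$, gives
$$
\mathbb E(Q_{TVS})\le\frac{H(J)+\ln K}{I}+2+m\rho^n .
$$
This also replaces the $O(\ln\ln m)$ remainder of [3, Theorem 1] by a constant.

### B. Typical Set Strategy (TSS)

Each round of the TSS [2] queries a fresh block of $n'$ groups. User $j$ is *listed* in that round if both of the following hold on the block:

- The empirical law of the responses is within $\epsilon$ of $P_Y$ in every entry.
- The empirical law of the pairs $(U_{j,t},Y_t)$ is within $\epsilon$ of $P_{U,Y}$ in every entry.

We follow the convention of [11], the reference for typicality in [2], that pairs of probability zero may not occur in a typical block. All listed users are tested. After $l$ unsuccessful rounds, the attacker tests everyone.

**Theorem 2.** Let $c=\sum|\ln\lambda(u,y)|$, where the sum is over the support of $P_{U,Y}$. If $n\ge l\cdot n'$ and $n'\epsilon^2>1$, then the TSS satisfies (A), with $1$ in place of $O(1)$. It satisfies (B) when
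$$
n'=\min\{k\in\mathbb N: kI-ck^{2/3}\ge\ln m\},\qquad \epsilon=n'^{-1/3},\qquad l=\Big\lceil\frac{\ln m}{\ln(n'\epsilon^2)}\Big\rceil . \tag{2}
$$

*Proof.* See Appendix C.

The choices of $\epsilon$ and $l$ in (2) are those of [2], but $n'$ is larger. The next two remarks show that the printed statement does need correction.

Both concern the noiseless case, where $\rho=p^2+(1-p)^2$. Let $N_k$ count the users other than $J$ who agree with the victim on the first $k$ groups, so that $\mathbb E(N_k)=(m-1)\rho^k$. Given $g^1$ and $Y_1,\dots,Y_k$, the victim is uniform among the $N_k+1$ matching users. Any testing order based on these data thus makes at least $N_k/2$ wrong tests on average.

**Remark 3.** *The printed block length is too short.* Take $p=\frac12$. The choice in [2] is $n'=\frac{\log_2m}{1+\epsilon}$ with $\epsilon=n'^{-1/3}$, so $m2^{-n'}=\Theta(2^{n'^{2/3}})$. The first block of responses is typical with probability $1-o(1)$, independently of $N_{n'}$. On that event all matching users are listed. Hence
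$$
\mathbb E(Q_{TSS})\ge\big(\tfrac12-o(1)\big)(m-1)2^{-n'}=\exp\big(\Theta(\ln^{2/3}m)\big),
$$
which contradicts (B) and (C). The parameters (2) restore (B). They do not give (C), because $Q_{TSS}\ge n'\ge(\ln m+cn'^{2/3})/I$. We obtain (C) through the TVS.

**Remark 4.** *The hypothesis $n\ge n'$ is too weak.* Even if all $n$ responses are given away for free, every strategy has $\mathbb E(Q)\ge\frac12(m-1)\rho^n$. This grows as a power of $m$ when $n\le(1-\delta)\frac{\ln m}{\ln(1/\rho)}$ for a fixed $\delta>0$. So, in the noiseless case, the number of groups in Corollary 1 is optimal to first order. For $p\ne\frac12$, strict Jensen's inequality gives $\ln(1/\rho)<I$, and no strategy achieves (B) with $n=n'\sim(\ln m)/I$.

## IV. Conclusion

We have given a short proof that $\frac{\ln m}{I(U;Y)}+O(1)$ expected queries suffice for active de-anonymization. The attack keeps its evidence after a wrong guess, and the proof counts the wrong guesses by linearity of expectation. The estimate is two-sided for this attack and implies the bounds asserted in the main theorem of [2]. We have also proved the upper bounds for the typical set strategy with a corrected block length.

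## V. Appendix

### A. Proof of Theorem 1

Condition on $J$ throughout. The scores are defined for all $t\le n$, whether or not the attack has stopped, and $L_t(J)>0$ almost surely. Let $T_j$ be the first $t\in[1,n]$ with $L_t(j)\ge m$, and let $T_j=n$ if there is none.

The attack makes exactly $T_J$ GM queries and one successful test. A user $j\ne J$ is tested at most once, and only if $L_{T_j}(j)\ge m$ (step 1) or $L_n(j)\ge L_n(J)$ (step 2). Therefore
$$
T_J+1\;\le\;Q_{TVS}\;\le\;T_J+1+\sum_{j\ne J}\left(\frac{L_{T_j}(j)}{m}+\sqrt{\frac{L_n(j)}{L_n(J)}}\right). \tag{3}
$$

For every user $j$, the event $\{T_j\ge t\}$ and the score $L_{t-1}(j)$ depend only on the first $t-1$ columns, so they are independent of column $t$. Write each stopped quantity as a sum of its increments. By (M) and (1), for $j\neq J$,
$$
\mathbb E\ln L_{T_J}(J)=\sum_{t=1}^nP(T_J\ge t)\;\mathbb E\ln\lambda(U,Y)=I\,\mathbb E(T_J), \tag{4}
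$$
$$
\mathbb E\,L_{T_j}(j)=1+\sum_{t=1}^n\mathbb E\big[\mathbf 1(T_j\ge t)L_{t-1}(j)\big]\;\mathbb E\big[\lambda(U',Y)-1\big]=1. \tag{5}
$$
The square root in (3) is a product of $n$ independent factors of mean $\rho$, so its mean is $\rho^n$.

Since $L_{T_J}(J)\le K\,L_{T_J-1}(J)\le Km$, equation (4) gives $\mathbb E(T_J)\le\ln(Km)/I$. Taking expectations in (3) proves the upper bound.

For the lower bound, observe that
$$
\ln\frac{m}{L_{T_J}(J)}\le\sqrt{\frac{m}{L_n(J)}} . \tag{6}
$$
Indeed, the left side is nonpositive if $T_J<n$, and otherwise (6) is the inequality $\ln x\le\sqrt x$. By the Cauchy–Schwarz inequality,
$$
\mathbb E\,\lambda(U,Y)^{-1/2}=\sum_y\sqrt{P_Y(y)}\sum_uP_U(u)\sqrt{P_{Y|U}(y|u)}\le\sqrt\rho .
$$
Taking expectations in (6) and using (4) gives $\ln m-I\,\mathbb E(T_J)\le\sqrt{m\rho^n}$. The left inequality in (3) finishes the proof. ∎

### B. Proof of Corollary 1

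If $m\rho^n\le1$, both bounds of Theorem 1 are $\frac{\ln m}{I}+O(1)$, which gives (B) and (C).

For (A), apply $e^x\ge1+x$ with $x=\ln(mI)-n'I$ to get
$$
n'+me^{-n'I}\ge\frac{1+\ln(mI)}{I}.
$$
Theorem 1 then gives $\mathbb E(Q_{TVS})\le n'+me^{-n'I}+m\rho^n+O(1)$, uniformly in $n'$. Under the first hypothesis, $m\rho^n\le1$. Under the second, $m\rho^n\le m(\rho^{n'})^l\le m/(n'\epsilon^2)^l$. In both cases (A) follows, because $n'\epsilon^2/(n'\epsilon^2-1)>1$. ∎

### C. Proof of Theorem 2

We keep the decomposition into rounds used in [2], and replace the counting of typical sequences by Markov's inequality. Condition on $J$ and put $q=1/(n'\epsilon^2)$.

If user $j$ is listed in a round, the product of $\lambda(U_{j,t},Y_t)$ over that block is at least $e^{n'(I-c\epsilon)}$, by the definition of $c$. For $j\ne J$ this product has mean one by (1). So the expected number of wrong users listed in a round is at most $me^{-n'(I-c\epsilon)}$.

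Apply Chebyshev's inequality to the victim's four pair frequencies and to the frequency of ones among the responses. The victim is left off the list with probability at most
$$
q\Big(1-\sum_{u,y}P_{U,Y}(u,y)^2+P_Y(0)P_Y(1)\Big)\le q\Big(\frac34+\frac14\Big)=q .
$$
The blocks are independent. Thus round $k$ is reached with probability at most $q^{k-1}$, and whether it is reached is independent of its own block. The final search is reached with probability at most $q^l$. Counting the successful test separately,
$$
\mathbb E(Q_{TSS})\le\frac{n'+me^{-n'(I-c\epsilon)}}{1-q}+mq^l+1,
$$
which is (A).

For the parameters (2) and large $m$, we have $me^{-n'(I-c\epsilon)}\le1$, $mq^l\le1$, $q=n'^{-1/3}$ and $n'=\frac{\ln m}{I}+O(\ln^{2/3}m)$. Hence
$$
\mathbb E(Q_{TSS})\le\frac{n'+1}{1-n'^{-1/3}}+2=\frac{\ln m}{I}+O(\ln^{2/3}m),
$$
which is (B). ∎
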